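# Anti-phase Locking and Stable Low-voltage Power Flows in Inverter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a standard 13th-order model of a grid-following inverter, the phase-locked loop (PLL) can rest in phase or in anti-phase with the terminal voltage. Each power-flow solution of a network of $n$ inverters therefore carries $2^n$ equilibria. This paper asks which of them can be stable, in networks of arbitrary topology with lossy RL lines, resistive loads, and no current limiters. If no inverter exports active power, we prove that one choice of positive gains makes every nonsingular power-flow solution, including the low-voltage ones, the steady state of a locally exponentially stable equilibrium. This choice has a small proportional current gain and widely separated controller time scales. Generically, each solution then has exactly one stable lock pattern, determined by the leading principal minors of a reduced power-flow Jacobian. Exporting inverters are covered under a conductance condition. When all inverters absorb a small power and the network is nondegenerate, identical gains make $2^n$ voltage profiles stable, one for each lock pattern. For arbitrary gains, the sign of the power-flow determinant fixes the parity of the number of anti-phase PLLs at any exponentially stable equilibrium.

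## I. Introduction

*Problem description and motivation.* Jafarpour, Purba, Johnson, Dhople, and Bullo [1] showed that a network of grid-following inverters can be unstable at a high-voltage power-flow solution. They also observed that each solution corresponds to $2^n$ equilibria $x_\alpha$, $\alpha\in\{0,1\}^n$. At $x_\alpha$, the PLLs with $\alpha_k=1$ point exactly opposite to their terminal voltages. Their stability analysis concerns $\alpha=0$. This is natural, since an anti-phase PLL connected to a stiff bus is unstable. In a network, however, each inverter influences the voltage that its own PLL measures. We therefore ask whether any of the other $2^n-1$ equilibria can be stable. The question is tied to the converse of the one in [1]: does stability imply high voltage?

To our knowledge, the stability of these equilibria in networks has not been studied. Later criteria use modal decoupling [2] or decentralized gain and phase conditions [3]; see [4] for recent developments. The analyses in [2], [3] take each converter to be stable on a stiff bus, so they do not apply when $\alpha\ne0$. Fold bifurcations of a single grid-following inverter are studied in [5]. Low-voltage solutions have long been known to be stable for some load models [6]. The closest work is by Nguyen and Turitsyn [7], who exhibit by simulation two coexisting stable equilibria in 3-bus and 13-bus feeders with first-order admittance dynamics. Their model has no PLL, and they do not give a stability theorem for the whole solution set.

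Several ideas that we use are classical. Stabilizing a matrix by graded row scaling is due to Fisher and Fuller [8] and Ballantine [9]. Determinant tests for stability appear in power systems [10] and in integral control [11]. A PLL-based converter can be configured to act as a voltage source [12]. Light-load power-flow solutions can be labeled by patterns of short-circuited buses [13].

*Contributions.* All results concern the full-order model of [1], with line dynamics and positive gains.

First, we prove a parity law valid for all gains. In particular, a solution with negative power-flow determinant can be stable only with a PLL in anti-phase.

Second, we show that anti-phase locks do stabilize such solutions. If no inverter exports active power, as in a network of charging batteries, then a solution carries an exponentially stable equilibrium for some gains if and only if its power-flow Jacobian is nonsingular. A single choice of gains serves all these solutions. The construction extends to exporting inverters under a conductance condition. It uses a small proportional current gain and graded time scales. In this regime, and under a generic condition on minors, we determine exactly which lock pattern is stable. An inverter can hold an anti-phase lock there only if its proportional power gain times its voltage exceeds one.

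Third, we treat three special cases. For nondegenerate networks of lightly absorbing inverters, identical gains make $2^n$ steady states stable. For positive solutions of resistive networks with active injections, the stable pattern just described has as many anti-phase PLLs as the Morse index of the solution. For one inverter exporting at unity power factor, with filter susceptance at most that of the line, the low-voltage solution is unstable once the controllers are sufficiently slow.

*Paper organization.* Sections II and III give the model and its equilibria. Section IV contains the stability results, and Section V treats a single inverter. The Appendix collects the linear algebra.

*Notation.* We write $\mathrm j=\sqrt{-1}$, $[x]=\operatorname{diag}(x)$, and $|\alpha|=\sum_k\alpha_k$. Quotients and powers of vectors are entrywise. A complex state counts as two real states. An equilibrium is locally exponentially stable (LES) if and only if its Jacobian is Hurwitz [14, Ch. 4]. We call it *unstable* if the Jacobian has an eigenvalue with positive real part.

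## II. Model of an Individual Inverter

We use equations (1)–(4) of [1] in complex form. A pair $(x_{\rm d},x_{\rm q})$ is identified with $x_{\rm q}-\mathrm jx_{\rm d}$. The factor $3/2$ is absorbed into the unit of power, and each integrator state is rescaled by a constant.

Let $v$ and $i$ be the terminal voltage and output current in the frame rotating at the grid frequency $\omega$, so that the injected power is $s=p+\mathrm jq=v\bar i$. The PLL has filter state $\eta$, integrator state $\phi$, and angle $\delta$:
$$
\dot\eta=\omega_{\rm P}\big(\operatorname{Im}(e^{-\mathrm j\delta}v)-\eta\big),\qquad \dot\phi=\beta_{\rm P}\eta,\qquad \dot\delta=k_{\rm P}(\eta+\phi).\tag{1}
$$
The power controller has filter state $a$ and integrator state $\psi$, and it produces the current reference $\tilde\ell$:
$$
\dot a=\omega_{\rm s}(\bar vi-a),\qquad \dot\psi=\beta_{\rm s}(\bar s^{\rm ref}-a),\qquad \tilde\ell=\mu(\bar s^{\rm ref}-a+\psi).\tag{2}
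$$
Let $\ell$ be the inductor current in the PLL frame, and let $b_{\rm f}=\omega C_{\rm f}$. The current controller and the $LC$ filter obey
$$
\begin{aligned}
\dot\gamma&=\beta_{\rm c}(\tilde\ell-\ell),\\
L_{\rm f}\dot\ell&=\kappa(\tilde\ell-\ell+\gamma)-e^{-\mathrm j\delta}v,\\
C_{\rm f}\dot v&=-\mathrm jb_{\rm f}v+e^{\mathrm j\delta}\ell-i.
\end{aligned}\tag{3}
$$
In the notation of [1], $\mu=\frac32\mathrm{kp_s}$, $\kappa=\mathrm{kp_c}$, and each $\beta$ is a ratio $\mathrm{ki}/\mathrm{kp}$. We call $\omega_{\rm P},\beta_{\rm P},k_{\rm P},\omega_{\rm s},\beta_{\rm s},\beta_{\rm c}$ the *rates*. A *tuning* assigns positive values to $\mu$, $\kappa$, and the six rates of every inverter. The filter constants $L_{\rm f},C_{\rm f}>0$ are arbitrary and may differ between inverters.

## III. Model of the Grid-tied Network

The network is connected. It has a grid bus with voltage $V_{\rm g}>0$, $n$ inverter buses, and any number of load buses with resistances $R_{\rm L}>0$. The lines have resistances $R>0$ and inductances $L\ge0$. Let $B_0,B_{\rm I},B_{\rm L}$ be the row blocks of the incidence matrix for the three kinds of buses. The line currents satisfy
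$$
[L]\dot\xi=-(\mathcal R+\mathrm j\omega[L])\xi+B_{\rm I}^\top v+B_0^\top V_{\rm g},\qquad i=B_{\rm I}\xi,\tag{4}
$$
where $\mathcal R=[R]+B_{\rm L}^\top[R_{\rm L}]B_{\rm L}\succ0$. Currents of lines with zero inductance are eliminated through their algebraic equations.

### A. Power-flow solutions and equilibrium points

In steady state, (4) gives $i=Y(v-w)$, where $Y=B_{\rm I}(\mathcal R+\mathrm j\omega[L])^{-1}B_{\rm I}^\top$ and $w$ is the no-load voltage. Since $B_{\rm I}^\top$ is injective,
$$
\operatorname{Re}(x^*Yx)>0\quad\text{for all } x\in\mathbb C^n\setminus\{0\}.\tag{5}
$$
A *solution* is a vector $v\in\mathbb C^n$ with nonzero entries such that $[\bar v]Y(v-w)=\bar s^{\rm ref}$. Write $v_k=r_ke^{\mathrm j\theta_k}$ and regard $p-\mathrm jq=[\bar v]Y(v-w)$ as a function of $(r,\theta)$. Its Jacobian is
$$
J=\frac{\partial(p,-q)}{\partial(r,\theta)}=\begin{pmatrix}p_r&p_\theta\\-q_r&G\end{pmatrix},\qquad G=\operatorname{Re}([\bar v]Y[v])-[p].\tag{6}
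$$

**Definition 1.** A solution is *regular* if $\det J\neq0$. It is *admissible* if $G+G^\top\succ0$. For an admissible solution, the *reduced Jacobian* is $S=p_r+p_\theta G^{-1}q_r$. Its leading principal minors are $D_1,\dots,D_n$, and $D_0=1$.

The matrix $S$ is the sensitivity of active power to voltage magnitude at constant reactive power, and $\det J=\det G\det S$. By (6), the conductance condition $\operatorname{Re}Y\succ[p/r^2]$ implies admissibility. Hence, by (5), **every solution is admissible when $p^{\rm ref}\le0$**. There are finitely many regular solutions by Bézout's theorem, since they are nondegenerate zeros of $2n$ real quadratic equations.

**Lemma 2** ([1, Lemma 1]). *The equilibria of (1)–(4) with nonzero terminal voltages are the points $x_\alpha(v)$, where $v$ is a solution, $\alpha\in\{0,1\}^n$, and $\delta=\theta+\pi\alpha$.*

*Proof.* At equilibrium, (1) gives $\eta=\phi=0$ and $\sin(\theta_k-\delta_k)=0$, and (2) gives $a_k=\bar v_ki_k=\bar s_k^{\rm ref}$. The other equations determine $\xi,\ell,\psi,\gamma$ uniquely. ∎

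### B. Linearization

Fix $x_\alpha(v)$, and put $\sigma_k=(-1)^{\alpha_k}$ and $\Sigma=[\sigma]$. The Jacobian of (1)–(4) is $\Lambda A$. Here $A$ is the Jacobian with all rates equal to one, and the positive diagonal matrix $\Lambda$ multiplies each controller row by its rate.

For a perturbation $\Delta x$, we call a state *frozen* if its perturbation is zero, and *at rest* if its rows of $A\Delta x$ vanish. Given an ordered partition of the states, the *pivot* of a block maps its perturbation to its rows of $A\Delta x$, with earlier blocks at rest and later blocks frozen. The pivots are thus the successive Schur complements of $A$.

At each inverter, define
$$
u=\Delta(e^{-\mathrm j\delta}v)=\sigma\big(\Delta r+\mathrm jr(\Delta\theta-\Delta\delta)\big),\qquad m=\Delta(\bar vi).\tag{7}
$$
Also set $d=\bar s^{\rm ref}/r^2$ and $Nu=\mathrm jb_{\rm f}u-d\bar u$.

Suppose that the *circuit* $(\ell,v,\xi)$ is at rest. The steady-state capacitor equation reads $\ell=\bar vi/(e^{\mathrm j\delta}\bar v)+\mathrm jb_{\rm f}e^{-\mathrm j\delta}v$. Linearizing it and (4) gives
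$$
(\operatorname{Re}m,\operatorname{Im}m)=J(\Delta r,\Delta\theta),\qquad \Delta\ell=\sigma m/r+Nu.\tag{8}
$$
The inductor equation $u=\kappa(\Delta\tilde\ell-\Delta\ell+\Delta\gamma)$ then becomes
$$
(1+\kappa N)u=\kappa\big(\mu(\Delta\psi-\Delta a)+\Delta\gamma-\sigma m/r\big).\tag{9}
$$
If the *filters* $(\eta,a)$ are also at rest, then $\Delta\eta=\operatorname{Im}u$, $\Delta a=m$, and
$$
(1+\kappa N)u=\kappa(\mu\Delta\psi+\Delta\gamma-cm),\qquad c:=\mu+\sigma/r.\tag{10}
$$
In that case the rows of $\delta$ are $\operatorname{Im}u+\Delta\phi$, and the rows of $\psi$ are $-m$. Note that $c_k>0$ if and only if $\mu_kr_k>\alpha_k$.

**Lemma 3.** *Let all inverters share the gain $\kappa$. Take a partition that begins with the circuit, continues with the filters, and ends with $(\phi,\gamma)$.*

*(i) The circuit pivot is Hurwitz.*

*(ii) The filter pivot is $-I+O(\kappa)$ as $\kappa\to0$.*

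*(iii) If $v$ is regular and all earlier pivots are nonsingular, then every eigenvalue of the last pivot equals $-1$.*

*Proof.* (i) With the controller states frozen, the energy of the perturbation stored in the inductors and capacitors has derivative $-\kappa\|\Delta\ell\|^2-\Delta\xi^*\mathcal R\Delta\xi$. If this vanishes along a trajectory, then $\Delta\ell=0$ and $\Delta\xi=0$, and the inductor equation gives $\Delta v=0$. The claim follows from LaSalle's principle.

(ii) With $\delta$ frozen, (7) and (8) express $m$ as a linear function of $u$ that does not depend on $\kappa$. By (9), both $u$ and $m$ are then $O(\kappa)\|\Delta a\|$. The filter rows are $\operatorname{Im}u-\Delta\eta$ and $m-\Delta a$.

(iii) Since $\psi$ is at rest, $m=0$, so $\Delta r=0$ by regularity. Since $\delta$ is at rest, $u=-\mathrm j\Delta\phi$. The rows of $\phi$ and $\gamma$ are therefore $-\Delta\phi$ and $-\mathrm j\Delta\phi/\kappa-\Delta\gamma$. ∎

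## IV. Stability Analysis of the Anti-phase Equilibria

We begin with the simplest instance of the results below.

**Example 4 (A stable low-voltage solution).** One inverter is tied to $V_{\rm g}=1$ through the impedance $0.6+0.8\mathrm j$, with $s^{\rm ref}=-0.2625$. There are two solutions, $v^+$ with $r=0.75$ and $v^-$ with $r=0.35$. Their reduced Jacobians are $S=11/20$ and $S=-11/24$. By Theorem 5, $x_0(v^-)$ is unstable for every tuning. By Theorem 8, for every $\mu>1/0.35$ the other gains can be chosen so that $x_0(v^+)$ and $x_1(v^-)$ are both LES. An eigenvalue study of the in-phase equilibria would miss the second attractor.

### A. Necessary conditions

**Theorem 5 (Parity law).** *For every tuning, every solution $v$, and every $\alpha$,*
$$
\operatorname{sign}\det(-\Lambda A)=(-1)^{|\alpha|}\operatorname{sign}\det J.
$$
*Hence $x_\alpha(v)$ is not LES if $\det J=0$, and it is unstable if $(-1)^{|\alpha|}\det J<0$.*

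*Proof.* If $A\Delta x=0$, then $m=0$, so $(\Delta r,\Delta\theta)\in\ker J$. Conversely, each vector of $\ker J$ extends uniquely to a vector of $\ker A$. Indeed, we must have $\Delta\eta=\Delta\phi=\Delta a=0$ and $\Delta\delta=\Delta\theta$. The rows of $\xi,v,\gamma,\ell$ then determine $\Delta\xi,\Delta\ell,\Delta\psi,\Delta\gamma$ in turn. So $A$ is singular exactly when $J$ is.

For regular $v$, the sign of $\det(-A)$ is therefore constant on the connected set of tunings. We compute it for a small common $\kappa$, using the order: circuit, filters, $\psi$, $\delta$, $(\phi,\gamma)$.

With $\delta$ and $\gamma$ frozen, (10) gives $u=(\kappa[\mu]+O(\kappa^2))\Delta\psi$. By (7) and (8), the pivot of $\psi$ is
$$
\Pi_\psi=-\kappa J\operatorname{diag}\big(\Sigma[\mu],\Sigma[\mu/r]\big)+O(\kappa^2).
$$
Thus $\det(-\Pi_\psi)$ has the sign of $\det J$. With $\psi$ at rest, $m=0$ and so $\Delta\theta=0$. By (7), the pivot of $\delta$ is $-\Sigma[r]$, which contributes the sign $(-1)^{|\alpha|}$. The other three pivots are Hurwitz by Lemma 3 and contribute positive factors.

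Finally, a monic real polynomial that is negative at zero has a positive root. ∎

The next result concerns slow power integrators with small proportional gains, as in [1]. It supports the restriction to $\alpha=0$ made there.

**Proposition 6.** *Suppose that $\alpha_k=1$ and $\mu_kr_k<1$ for some $k$, and that $A$ is nonsingular after the rows and columns of $\psi$ are deleted. Multiply every $\beta_{\rm s}$ by $\epsilon$ and keep the rest of the tuning fixed. Then $x_\alpha(v)$ is unstable for all small $\epsilon>0$.*

*Proof.* Let all states except $\psi$ be at rest. Then $u_k$ is real, $\Delta a=m$, and $\Delta\tilde\ell=\Delta\ell$. By (8),
$$
\mu_k\Delta\psi_k-c_km_k=(\mathrm jb_{{\rm f},k}-d_k)u_k.
$$
Choose $\zeta\ne0$ such that $\zeta(\mathrm jb_{{\rm f},k}-d_k)$ is real. Then $\operatorname{Im}(\zeta m_k)=(\mu_k/c_k)\operatorname{Im}(\zeta\Delta\psi_k)$. So the functional $\operatorname{Im}(\zeta\Delta\psi_k)$ is a left eigenvector of the pivot of $\psi$ in $\Lambda A$. Its eigenvalue is $-\beta_{{\rm s},k}\mu_k/c_k>0$. Apply Lemma 14 in the Appendix. ∎

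### B. Stability via time-scale separation

**Definition 7 (Graded and uniform tunings).** Let $\mu_1,\dots,\mu_n,\kappa,\epsilon>0$. In the *graded tuning*, inverter $k$ has the gains $\mu_k$ and $\kappa$ and the rates
$$
\omega_{\rm P}=\omega_{\rm s}=\epsilon,\qquad k_{\rm P}=\epsilon^2,\qquad \beta_{\rm s}=\epsilon^{2+k},\qquad \beta_{\rm P}=\beta_{\rm c}=\epsilon^{n+3}.
$$
In the *uniform tuning*, all inverters share $\mu$, $\kappa$, and the rates
$$
\omega_{\rm P}=\omega_{\rm s}=\epsilon,\qquad k_{\rm P}=\epsilon^2,\qquad \beta_{\rm s}=\epsilon^3,\qquad \beta_{\rm P}=\beta_{\rm c}=\epsilon^4.
$$

For $\epsilon<1$, both tunings meet the PLL design condition $\beta_{\rm P}<\omega_{\rm P}$ of [1].

**Theorem 8 (Stable lock patterns).** *Let $v$ be a regular admissible solution, and fix $\mu_k>0$ with $\mu_kr_k\ne1$ for all $k$. There is $\kappa^*>0$ such that the following hold for every $\kappa\in(0,\kappa^*)$ and all $\epsilon$ below some $\epsilon^*(\kappa)>0$.*

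*(i) If $\mu_kr_k>1$ for all $k$, then at least one equilibrium $x_\alpha(v)$ is LES under the graded tuning.*

*(ii) If $D_1,\dots,D_n\ne0$, then $x_\alpha(v)$ is LES under the graded tuning if and only if*
$$
(-1)^{\alpha_k}=\operatorname{sign}\frac{D_k}{D_{k-1}}\quad\text{and}\quad\mu_kr_k>\alpha_k\qquad\text{for all }k.\tag{11}
$$
*Otherwise it is unstable.*

*(iii) If the $\mu_k$ are equal, $-S\Sigma$ is Hurwitz, and $\mu_kr_k>\alpha_k$ for all $k$, then $x_\alpha(v)$ is LES under the uniform tuning.*

*Proof.* Order the states as: circuit, filters, $\delta$, $\psi$, $(\phi,\gamma)$. For the graded tuning, split $\psi$ further into $\psi_1,\dots,\psi_n$. In both cases $\Lambda A$ has the form treated in Lemma 14. By Lemma 3, it remains to compute the pivots of $\delta$ and $\psi$. Each smallness requirement on $\kappa$ below is imposed for all $2^n$ patterns at once. Note that $c_k\ne0$ for all $k$.

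*Step 1: the PLL angles.* Freeze $\psi$, $\phi$, and $\gamma$. By (7),
$$
\Delta r=\Sigma\operatorname{Re}u,\qquad \Delta\theta=\Delta\delta+\Sigma[r]^{-1}\operatorname{Im}u.
$$
Equations (8) and (10) then give $u=O(\kappa)\|\Delta\delta\|$, and hence $\operatorname{Im}m=(G+O(\kappa))\Delta\delta$. Taking the imaginary part of (10), we find that the pivot of $\delta$ is
$$
-\kappa\big([c]G+O(\kappa)\big).\tag{12}
$$
By admissibility, this matrix is nonsingular for small $\kappa$, and it is Hurwitz if all $c_k>0$.

*Step 2: the power integrators.* Now let $\delta$ be at rest, with $\phi$ and $\gamma$ frozen. Then $u=\Sigma\Delta r$ is real. So $(1+\kappa N)u_k=\nu_ku_k$, where
$$
\nu_k=1+\kappa(\mathrm jb_{{\rm f},k}-d_k)
$$
does not depend on $\alpha$. Introduce real coordinates by $m_k=\nu_k(m_k'+\mathrm jm_k'')$ and $\Delta\psi_k=\nu_k(\psi_k'+\mathrm j\psi_k'')$. Equation (10) splits into
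$$
\Sigma\Delta r=\kappa([\mu]\psi'-[c]m'),\qquad [c]m''=[\mu]\psi''.\tag{13}
$$
The map $(\Delta r,\Delta\theta)\mapsto(m',m'')$ has matrix $J+O(\kappa)$ and does not depend on $\alpha$. Let $S_\kappa=S+O(\kappa)$ be the Schur complement of its lower right block. This matrix is invertible for small $\kappa$, because $v$ is regular.

If $\psi''=0$, then $m''=0$, and so $m'=S_\kappa\Delta r$. In that case (13) gives $Qm'=[\mu]\psi'$, where
$$
Q=[c]+\kappa^{-1}\Sigma S_\kappa^{-1}=[\mu]+\Sigma\big([r]^{-1}+\kappa^{-1}S_\kappa^{-1}\big).\tag{14}
$$
For small $\kappa$, this matrix has the inverse $H=\kappa(S\Sigma+O(\kappa))$. The rows of $\psi$ are $-m$, so in the coordinates $(\psi',\psi'')$ the pivot of $\psi$ is
$$
-\begin{pmatrix}H[\mu]&*\\0&[\mu/c]\end{pmatrix}.\tag{15}
$$
Under the hypotheses of (iii), both (12) and (15) are Hurwitz for small $\kappa$. This proves (iii).

*Step 3: grading.* Let $h_k$ be the leading principal minors of $H$, with $h_0=1$. Our change of coordinates acts within each inverter, so the pivots of $\psi_1,\dots,\psi_n$ can be computed from (15). If $\psi_1,\dots,\psi_{k-1}$ are at rest, then $\psi_1''=\dots=\psi_{k-1}''=0$. Hence, if $h_1,\dots,h_{k-1}\ne0$, the $2\times2$ pivot of $\psi_k$ is triangular, with eigenvalues
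$$
-\mu_k\frac{h_k}{h_{k-1}}\qquad\text{and}\qquad-\frac{\mu_k}{c_k}.\tag{16}
$$
We have $h_k=\kappa^k(\sigma_1\cdots\sigma_kD_k+O(\kappa))$. Under the hypothesis of (ii), all pivots are therefore nonsingular for small $\kappa$. If (11) holds, the numbers (16) are negative and (12) is Hurwitz. If (11) fails, one of the numbers (16) is positive. This proves (ii).

*Step 4: choosing the signs.* Under the hypothesis of (i), all $c_k$ are positive for every $\alpha$. It suffices to find signs that make all $h_k$ positive.

Let $t_k$ be the principal minor of $Q$ on the indices $k,\dots,n$, with $t_{n+1}=1$. By (14), row $k$ of $Q$ depends on $\alpha$ only through $\sigma_k$. Linearity of the determinant in that row gives
$$
t_k=\mu_kt_{k+1}+\sigma_kt_k',
$$
where $t_{k+1}$ and $t_k'$ do not depend on $\sigma_1,\dots,\sigma_k$. Choose $\sigma_n,\sigma_{n-1},\dots,\sigma_1$ in turn so that $\sigma_kt_k'\ge0$. Then all $t_k$ are positive. Jacobi's identity for the minors of an inverse gives $h_k=t_{k+1}/t_1>0$. This proves (i). ∎

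**Remark 9.**

(1) The proof has a physical reading. For small $\kappa$, equation (10) makes the PLL act as a droop law, $\Delta\dot\delta\approx k_{\rm P}\kappa c\,\Delta q$. If $\mu r>1$, this droop has the same sign in either lock. The half-turn does reverse the direction in which the power integrator moves the voltage magnitude.

(2) The lock pattern thus supplies the signs of a Fisher–Fuller multiplier for $S$. These signs belong to the state and not to the tuning. This is why the same gains can serve solutions that need different signs.

(3) The theorem is local and asymptotic. It gives no numerical values for $\kappa^*$ or $\epsilon^*$ and no estimate of the regions of attraction.

### C. Corollaries

**Corollary 10 (Absorbing networks).** *Let $p^{\rm ref}\le0$, with $q^{\rm ref}$ arbitrary.*

*(i) A solution carries an LES equilibrium for some tuning if and only if it is regular. One graded tuning achieves this for all regular solutions simultaneously.*

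*(ii) Suppose that $w$ has no zero entry. For almost every such $s^{\rm ref}$, all solutions are regular, and the tuning can be chosen so that each carries one LES equilibrium and $2^n-1$ unstable ones.*

*Proof.* (i) Necessity follows from Theorem 5. The regular solutions are admissible and finite in number. Choose $\mu_k$ with $\mu_kr_k>1$ at all of them. Then choose $\kappa$, and next $\epsilon$, below the finitely many thresholds of Theorem 8.

(ii) Each product $D_k\det G$ is a principal minor of $J$, and this minor is analytic on the connected set $\mathbb R^n_{>0}\times\mathbb R^n$. At $v=w$ we have $m=[\bar v]Y\Delta v$, so $J$ is invertible. With $U=[e^{\mathrm j\theta}]$, the matrix $S^{-1}$ sends a real vector $m$ to $\Delta r=\operatorname{Re}(U^*\Delta v)$. Hence, at $v=w$,
$$
S^{-1}=\operatorname{Re}(U^*Y^{-1}U)[r]^{-1}.
$$
The first factor has positive definite symmetric part by (5), so all $D_k>0$ at this point. The zero sets of the $n$ minors therefore have measure zero, and so do their images under the smooth power-flow map. For $s^{\rm ref}$ outside these images, Theorem 8(ii) applies at every solution. ∎

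The next corollary needs no grading. For $\alpha\in\{0,1\}^n$, short-circuit the inverter buses with $\alpha_k=1$ and leave the others open. By (5), this determines unique voltages $v^\alpha$ and currents $i^\alpha$. We call the network *nondegenerate* if $(v_k^\alpha,i_k^\alpha)\ne(0,0)$ for all $k$ and $\alpha$.

Nondegeneracy holds for almost all line parameters if every inverter has a path to the grid bus that avoids the other inverter buses. Indeed, it then holds for $L=0$ by the maximum principle, and $v^\alpha$ and $i^\alpha$ are rational in $(R,L)$.

**Corollary 11 (Identical gains).** *Let the network be nondegenerate, and let $s^{\rm ref}=\tau\hat s$ with $\operatorname{Re}\hat s_k<0$ for all $k$. For every small $\tau>0$, there are $2^n$ distinct solutions $v^\alpha(\tau)$ and one uniform tuning under which all the equilibria $x_\alpha(v^\alpha(\tau))$ are LES. As $\tau\to0$, $v^\alpha(\tau)\to v^\alpha$, so the anti-phase PLLs are exactly those whose voltages tend to zero.*

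*Proof.* Let $\mathcal A=\{k:\alpha_k=1\}$, and let $\mathcal B$ be its complement. At $v^\alpha$, the derivative of the power-flow map in rectangular coordinates is
$$
m_k=i_k^\alpha\,\overline{\Delta v_k}\quad(k\in\mathcal A),\qquad m_k=\bar v_k^\alpha\,(Y\Delta v)_k\quad(k\in\mathcal B).\tag{17}
$$
It is invertible by nondegeneracy and (5). The implicit function theorem gives $v^\alpha(\tau)$, with
$$
v_k^\alpha(\tau)=\tau\hat s_k/\bar i_k^\alpha+O(\tau^2)\qquad(k\in\mathcal A).
$$
For small $\tau>0$, these are regular admissible solutions. They are distinct because the zero entries of $v^\alpha$ are exactly those in $\mathcal A$.

The phase matrix $U$ has a limit as $\tau\to0$. Solving (17) for real $m$ and using $\Delta r=\operatorname{Re}(U^*\Delta v)$, we obtain
$$
\Sigma S^{-1}\to\begin{pmatrix}\left[\dfrac{-\operatorname{Re}\hat s_k}{|\hat s_k|\,|i_k^\alpha|}\right]_{k\in\mathcal A}&0\\ *&\operatorname{Re}\big(U_{\mathcal B}^*(Y_{\mathcal{BB}})^{-1}U_{\mathcal B}\big)[r_{\mathcal B}]^{-1}\end{pmatrix}.
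$$
The first diagonal block is positive. By (5), the second has its spectrum in the open right half-plane. Hence $-S\Sigma=-(\Sigma S^{-1})^{-1}$ is Hurwitz for small $\tau$. Choose $\mu$ with $\mu r_k>1$ at all $2^n$ solutions, and apply Theorem 8(iii) to each. ∎

For resistive lines and $q^{\rm ref}=0$, the solutions in $\mathbb R^n_{>0}$ are the critical points of
$$
\Phi(v)=\tfrac12(v-w)^\top Y(v-w)-\sum_kp_k^{\rm ref}\ln v_k.
$$
The *Morse index* of such a solution is the number of negative eigenvalues of $\nabla^2\Phi$.

**Corollary 12 (Resistive networks).** *Let $L=0$ and $q^{\rm ref}=0$, and let $p^{\rm ref}$ have entries of any sign. Under one graded tuning, every regular solution in $\mathbb R^n_{>0}$ carries an LES equilibrium. At each such solution with $D_1,\dots,D_n\ne0$, this equilibrium is unique, and $|\alpha|$ equals the Morse index.*

*Proof.* Here $Y$ is real and symmetric. The maximum principle gives $Y_{kl}\le0$ for $k\ne l$, $Yw\ge0$, and $w>0$. At a positive solution, (6) yields $G\mathbf 1=[v]Yw$, and so
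$$
x^\top Gx=\sum_{k<l}|Y_{kl}|v_kv_l(x_k-x_l)^2+\sum_kv_k(Yw)_kx_k^2.
$$
Each connected component of the graph of $Y$ contains a bus with $(Yw)_k>0$, since otherwise $w$ would vanish on that component. Thus $G\succ0$, and Theorem 8 applies as in Corollary 10.

Moreover, $p_\theta=0$, so $S=[v]\nabla^2\Phi$. The ratios $D_k/D_{k-1}$ therefore have the signs of the Gaussian pivots of $\nabla^2\Phi$. The last claim follows from (11) and Sylvester's law of inertia. ∎

## V. Case Study: A Single Inverter

This section shows that admissibility cannot be dropped from Theorem 8(i). Connect one inverter to the grid by a line with admittance $y=g-\mathrm jb$. Then
$$
m/r=y(\Delta r+\mathrm jr\Delta\theta)+d(\Delta r-\mathrm jr\Delta\theta),\tag{18}
$$
so $\det J=r^3(|y|^2-|d|^2)$ and $G=gr^2-p$. The solutions satisfy
$$
r^4-\big(V_{\rm g}^2+2\operatorname{Re}(\bar s/y)\big)r^2+|s/y|^2=0.
$$
Suppose that there are two, and let $v$ be the one with the lower voltage. Then $r^2<|s/y|$, that is, $|d|>|y|$.

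**Proposition 13.** *The equilibrium $x_0(v)$ is unstable for every tuning. Furthermore:*

*(i) If $p<gr^2$, then $x_1(v)$ is LES for some uniform tuning.*

*(ii) If $p>0$, $q=0$, and $b_{\rm f}\le b$, then for every tuning, $x_1(v)$ is unstable once the six rates are multiplied by a sufficiently small common factor.*

*Proof.* The first claim follows from Theorem 5. In (i), $S<0$, so Theorem 8(iii) applies.

For (ii), partition $\Lambda A$ into the circuit and the controller states. By Lemmas 3(i) and 14, it suffices to find an eigenvalue $\lambda>0$ of the controller pivot. For a mode $e^{\lambda t}$ with the circuit at rest, (1)–(3) give
$$
\Delta\tilde\ell=-Pm,\qquad \Delta\tilde\ell-\Delta\ell=Ku,\qquad r\Delta\delta=F\operatorname{Im}u,
$$
where
$$
P=\frac{\mu\omega_{\rm s}(\lambda+\beta_{\rm s})}{\lambda(\lambda+\omega_{\rm s})},\qquad K=\frac{\lambda}{\kappa(\lambda+\beta_{\rm c})},\qquad F=\frac{rk_{\rm P}\omega_{\rm P}(\lambda+\beta_{\rm P})}{\lambda^2(\lambda+\omega_{\rm P})}.
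$$
Put $T=1-rP$ and $u=-(x_1+\mathrm jx_2)$. Since $\sigma=-1$, equation (7) gives $\Delta r=x_1$ and $r\Delta\theta=(1-F)x_2$, while (8) gives $Tm/r=(K+N)u$. Here $d$ is real and $d>|y|\ge g$. Substituting (18), we obtain
$$
\begin{pmatrix}X&Tb(1-F)-b_{\rm f}\\ Z&T(g-d)(1-F)+K+d\end{pmatrix}\begin{pmatrix}x_1\\x_2\end{pmatrix}=0,
$$
with $X=T(g+d)+K-d$ and $Z=b_{\rm f}-Tb$. Conversely, a nonzero solution of this system determines a nonzero mode. The determinant is
$$
\chi(\lambda)=(1-F)Tf+(K+d)X+b_{\rm f}Z,\qquad f=(g-d)X-bZ.
$$

As $\lambda\downarrow0$, we have $T\to-\infty$, $F\to\infty$, $K\to0$, and $f=T(|y|^2-d^2)+O(1)\to\infty$. The first term of $\chi$ dominates, so $\chi\to+\infty$.

As $\lambda\to\infty$, we have $T\to1$. Hence $Tf$ has a smallest positive zero $\lambda_1$, and there $T\le0$ and $f\ge0$. It follows that $Z>0$ and $X\le-bZ/(d-g)$ at $\lambda_1$, so
$$
\chi(\lambda_1)\le Z\Big(b_{\rm f}-b\,\frac{K+d}{d-g}\Big)<0.
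$$
Therefore $\chi$ has a zero in $(0,\lambda_1)$. ∎

## VI. Conclusion

The anti-phase equilibria identified in [1] can be stable. When no inverter exports active power, one tuning of the unmodified controller holds every regular power-flow solution. In this model, stability therefore does not imply high voltage. We have not determined which non-admissible solutions can be stabilized by other tunings. Two further questions remain open: which disturbances drive a network into an anti-phase lock, and how current limiters affect these transients.

## Appendix: Results from Linear Algebra

We use the following standard facts; see [15]. The determinant of a partitioned matrix is the product of the determinants of its pivots, and Schur complements can be taken in stages. Jacobi's identity states that a principal minor of $Q^{-1}$ equals the complementary principal minor of $Q$ divided by $\det Q$. If $E$ is real and $E+E^\top\succ0$, then $E$ and $E^{-1}$ have positive principal minors. For such $E$ and any positive diagonal $D$, the similar matrices $-DE$ and $-ED$ are Hurwitz, as the Lyapunov function $x^\top D^{-1}x$ shows.

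The next lemma is a block form of the scaling argument of [8], [9].

**Lemma 14.** *Let a real square matrix $A$ have pivots $\Pi_0,\dots,\Pi_M$, with $\Pi_0,\dots,\Pi_{M-1}$ nonsingular. Let $A_\epsilon=\operatorname{diag}(I,\epsilon I,\dots,\epsilon^MI)A$. If all pivots are Hurwitz, then $A_\epsilon$ is Hurwitz for all small $\epsilon>0$. If some pivot has an eigenvalue with positive real part, then so does $A_\epsilon$ for all small $\epsilon>0$.*

*Proof.* Fix $l$, and divide block row $k$ of $\epsilon^lzI-A_\epsilon$ by $\epsilon^{\min(k,l)}$. As $\epsilon\to0$, the rows with $k<l$ tend to those of $-A$. Row $l$ tends to that of $zI-A$, and the rows with $k>l$ tend to those of $zI$. The determinant therefore converges coefficientwise to
$$
z^{n_l}\det(zI-\Pi_l)\prod_{k<l}\det(-\Pi_k),
$$
where $n_l$ is the total size of the blocks after $l$. By Rouché's theorem, each nonzero eigenvalue $\lambda$ of $\Pi_l$ yields an eigenvalue $\epsilon^l(\lambda+o(1))$ of $A_\epsilon$, counted with multiplicity. Different values of $l$ give different orders of magnitude. If all pivots are nonsingular, these eigenvalues exhaust the spectrum. ∎
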